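# A One-Inequality Proof of Convergence for FedLF under Two-Sided Step-Size Bounds

Claude

*Autonomous unpublished manuscript*

## A Theoretical Analysis and Proof

Section A.1 recalls the FedLF direction of Pan et al. [6]. Section A.2 proves their main theorem, convergence to Pareto stationarity, and derives sublinear and (under strong convexity) linear rates from the same inequality. Section A.3 compares the argument with earlier ones. Sections B and C describe the limits of the theorem and are not needed for its proof.

The idea is that FedLF rescales its direction to the length of the average gradient. Once the directions tend to zero, so does the average gradient, and this certifies Pareto stationarity with equal weights.

The theorem is taken from Section A.2.1 of the appendix of [6], and equation numbers attributed to [6] refer to that appendix. The hypotheses are the ones used there: smooth nonnegative losses, full participation, and step sizes that stay away from both ends of the descent interval. The prose of [6] mentions only the interval itself. Under that looser reading the statement is false (Example 1).

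### A.1 Analysis of Layer-wise Fair Direction

Client $i\in\{1,\dots,m\}$ has a differentiable loss $F_i:\mathbb R^n\to[0,\infty)$ whose gradient is $L_i$-Lipschitz, with $L_i>0$. Write $F=(F_1,\dots,F_m)$ and $P=-\cos(\vec 1,F)$. The two problems of interest are

$$\min_\omega\ (F_1(\omega),\dots,F_m(\omega)),\tag{1}$$

$$\min_\omega\ (F_1(\omega),\dots,F_m(\omega),P(\omega)).\tag{2}$$

FedLF is formulated for Problem (2). A point is *Pareto stationary* for a problem if some convex combination of the gradients of its objectives vanishes there. Thus stationarity for (1) implies stationarity for (2). Where $F=0$, the function $P$ is undefined, but every loss is minimal. We count such a point as stationary and stop there.

Put $\bar F=\frac1m\sum_iF_i$, $\bar L=\frac1m\sum_iL_i$, $g_i^t=\nabla F_i(\omega^t)$ and $g_P^t=\nabla P(\omega^t)$.

**[Direction].** For a block $B$ of coordinates, let $v_B^t$ be the shortest vector in the convex hull of the restrictions $g_{1,B}^t,\dots,g_{m,B}^t,g_{P,B}^t$. The blocks are initially the layers. A block with $v_B^t=0$ is merged with a neighbour, and this is repeated until there is no such block or only one block remains. Let $v^t$ be the concatenation of the resulting vectors.

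If $v^t=0$, the method stops. Otherwise it sets

$$d^t=-\|\nabla\bar F(\omega^t)\|\,\frac{v^t}{\|v^t\|},\qquad \omega^{t+1}=\omega^t+\eta^td^t.\tag{3}$$

Here $d^t\ne0$, because $\nabla\bar F(\omega^t)=0$ would put $0$ in every hull.

**[Analysis].** The function $s\mapsto\|v_B^t+s(g_{i,B}^t-v_B^t)\|^2$ on $[0,1]$ is smallest at $0$, so its derivative there is nonnegative. Summing over the blocks gives

$$g_i^t\cdot v^t\ge\|v^t\|^2,\qquad\text{and hence}\qquad g_i^t\cdot d^t<0.\tag{4}$$

### A.2 Convergence Analysis

Convergence is treated first and rates second. All clients take part in every round unless stated otherwise. The only tool is the standard descent lemma, obtained by integrating the gradient along a segment:

$$|F_i(\omega+s)-F_i(\omega)-\nabla F_i(\omega)\cdot s|\le\tfrac12L_i\|s\|^2 .$$

#### A.2.1 Convergence of FedLF

Part 1 proves the main theorem. Parts 2 and 3 extend it to larger steps and to absent clients.

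**[Part 1].**

**Theorem 1.** *Let the losses be as in Section A.1. Suppose there are constants $a>0$ and $0<\theta<2$ such that every step satisfies*

$$a\le\eta^t\le\theta\,\bar\eta^t,\qquad\text{where}\quad\bar\eta^t=\min_i\frac{|g_i^t\cdot d^t|}{L_i\|d^t\|^2}.\tag{5}$$

*Then every loss decreases at every step. If FedLF stops, it stops at a Pareto stationary point of (2). If it does not stop, then $\nabla\bar F(\omega^t)\to0$, and every accumulation point of $(\omega^t)$ is Pareto stationary for both (1) and (2).*

**Proof.** Put $c=(\frac1\theta-\frac12)a^2>0$. By (4) and (5), $-g_i^t\cdot d^t\ge\eta^tL_i\|d^t\|^2/\theta$. The descent lemma therefore gives

$$F_i(\omega^t)-F_i(\omega^{t+1})\ \ge\ \Big(\frac1\theta-\frac12\Big)L_i(\eta^t)^2\|d^t\|^2\ \ge\ cL_i\|d^t\|^2.\tag{6}$$

If the method stops, there is a single block and its hull contains $0$. This is Pareto stationarity for (2).

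Otherwise, summing (6) and using $F_i\ge0$ gives $\sum_t\|d^t\|^2<\infty$. By (3), $\|\nabla\bar F(\omega^t)\|=\|d^t\|\to0$. By continuity, every accumulation point $\omega^*$ satisfies $\frac1m\sum_i\nabla F_i(\omega^*)=0$. Q.E.D.

**Remarks.** Condition (5) asks for nothing beyond what the proof in [6] uses. That proof fixes $\epsilon\in(0,1]$, and its Eq. (10) rearranges to $\eta^t\le(2-\epsilon)\bar\eta^t$. Its Eq. (14) reads

$$F_i(\omega^t)-F_i(\omega^{t+1})\ge\tfrac12\epsilon^2|g_i^t\cdot d^t|.$$

By the descent lemma and $\eta^t\le2\bar\eta^t$, the left side is at most $2\eta^t|g_i^t\cdot d^t|$. So these two equations force (5) with $a=\epsilon^2/4$ and $\theta=2-\epsilon$.

The limit $g_i^t\cdot d^t\to0$, at which the proof in [6] ends, also holds here. Indeed, the descent lemma and (5) bound the decrease of $F_i$ below by $(1-\theta/2)\,a\,|g_i^t\cdot d^t|$.

**[Part 2].** Replace (5) by the weaker condition

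$$a\le\eta^t\le\theta\,\frac{|\nabla\bar F(\omega^t)\cdot d^t|}{\bar L\|d^t\|^2}.$$

Individual losses may now increase. However, (6) holds with $(\bar F,\bar L)$ in place of $(F_i,L_i)$, by the same calculation. All the stationarity conclusions of Theorem 1 follow as before. A strict decrease of $\bar F$ alone, as assumed in Eq. (17) of [6], is not enough (Example 1).

**[Part 3].** Suppose that only a nonempty set $S^t$ of clients is online in round $t$, and that $d^t$ has the length of their mean gradient. Assume, as in [6], that $d^t$ is a descent direction for all $m$ clients, and keep (5).

Then (6) is unchanged, so $d^t\to0$ along any infinite run. Given an accumulation point $\omega^*$, choose a subsequence converging to it on which $S^t$ is a fixed set $S$. Then $\frac1{|S|}\sum_{i\in S}\nabla F_i(\omega^*)=0$, so $\omega^*$ is Pareto stationary for (1) and (2).

#### A.2.2 Convergence Rate

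Under the hypotheses of Theorem 1, averaging (6) over the clients gives

$$\bar F(\omega^t)-\bar F(\omega^{t+1})\ge c\bar L\|d^t\|^2.\tag{7}$$

Part 1 deduces the sublinear rate from this, and Part 2 the linear rate.

**[Part 1].** Summing (7) over the first $T$ steps yields

$$\min_{t<T}\|d^t\|^2\le\frac{\bar F(\omega^0)-\bar F(\omega^T)}{c\bar L\,T}\le\frac{\bar F(\omega^0)}{c\bar L\,T}.\tag{8}$$

By (3), the left side equals $\min_{t<T}\|\nabla\bar F(\omega^t)\|^2$.

The rate analysis in [6] uses the unscaled direction $d^t=-v^t$ and the step $1/L$, where $L=\max_iL_i$. Inequalities (6)–(8) do not depend on the scaling, so they cover this case too. Take $L$ as the Lipschitz constant of every gradient. Then (4) gives $\bar\eta^t\ge1/L$, so (5) holds automatically with $a=1/L$ and $\theta=1$. Hence

$$\min_{t<T}\|v^t\|^2\le\frac{2L\,[\bar F(\omega^0)-\bar F(\omega^T)]}{T}.$$

This is the bound of Eq. (24) in [6], with the fixed function $\bar F$ replacing a weighted sum whose weights change with $t$.

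**[Part 2].** Return to (3), and suppose also that $\bar F$ is $u$-strongly convex, as it is when every $F_i$ is. Let $\omega^*$ be its minimizer and put $\Delta_t=\bar F(\omega^t)-\bar F(\omega^*)$. Strong convexity gives

$$\tfrac u2\|\omega^t-\omega^*\|^2\le\Delta_t\le\tfrac1{2u}\|\nabla\bar F(\omega^t)\|^2 .$$

By (3) and (7), $\Delta_{t+1}\le\rho\Delta_t$ with $\rho=1-2uc\bar L<1$. If any step is taken, then $\Delta_0>0$ and $\Delta_1\ge0$, so $\rho\ge0$. Every iterate then satisfies

$$\Delta_t\le\rho^t\Delta_0,\qquad\|\omega^t-\omega^*\|^2\le\frac{2\Delta_0}{u}\,\rho^t.\tag{9}$$

Thus an infinite run converges linearly to $\omega^*$.

### A.3 Related Work and Difference

This section identifies what is borrowed and where the argument departs from earlier ones.

**[FedLF].** Pan et al. [6] obtain descent through duality and the KKT conditions, following Fliege and Svaiter [3]. They derive $g_i^t\cdot d^t\to0$ and infer stationarity without further argument. Each of their two rates has a separate derivation.

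Their last inference needs justification, since it fails for the unscaled layer-wise direction (Example 2). The rescaling in (3), which also appears in FedFV [8], serves in [6] to keep learning rates comparable and plays no role in the proof. Here it supplies the missing inference, and it reduces the theorem and both rates to (6).

**[Classical descent].** The two-sided step bound and the telescoping sum come from the constant-step analysis of gradient methods in Bertsekas [2, Section 1.2]. That analysis assumes the directions are gradient related, a property that need not be checked here. Inequality (4) is the usual property of a minimum-norm point. The passage from (7) to (9) is Polyak's argument [7].

**[Gradient aggregation].** The closest short proof is that of Hu, Ho and Yu [4, Theorem 1, Corollary 1 and Theorem 2]. They also make the directions square-summable and then use their length to bound a stationarity measure. For the second step they require the update vector to lie in the convex hull of the full gradients. A layer-wise vector need not lie there, since each layer has its own weights. The observation added here is that (5) supplies their alignment condition, while (3) replaces membership in the hull.

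CAGrad [5] also reaches stationary points of the average loss. It does so by confining its direction to a ball around the average gradient.

**[Block methods].** It is known that Pareto stationarity in each block does not imply Pareto stationarity. See Amaral et al. [1, Remark 2], who credit Calderón et al. Example 2 exhibits this obstruction along a FedLF trajectory, with the fairness objective and the merging rule both in force.

## B Counterexamples

Both examples have $\omega=(x,y)$, with one coordinate per layer, and use strongly convex quadratic losses. Differentiating $P$ gives

$$\nabla P=\frac1{\sqrt m\,\|F\|^3}\sum_i\Big(F_i\sum_jF_j-\|F\|^2\Big)\nabla F_i.\tag{10}$$

**(Example 1) Neither $a>0$ nor $\theta<2$ can be dropped.** Let $\phi=\frac12(x^2+ky^2)$ with $k\in\{1,2\}$. Take $F_i=1+i\phi$ and $L_i=ik$ for $i=1,2$, and start at $(1,0)$.

By (10), $\nabla P=\phi\nabla\phi/(\sqrt2\|F\|^3)$. At a point $(x,0)$ with $x\ne0$, all three gradients are therefore positive multiples of $(x,0)$. No such point is Pareto stationary, and FedLF gives

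$$d^t=-\tfrac32(x_t,0),\qquad\bar\eta^t=\tfrac2{3k},\qquad x_{t+1}=(1-\tfrac32\eta^t)x_t .$$

Put $b_t=2^{-t-2}$, and consider the schedules $\eta^t=\frac23b_t$ and $\eta^t=\frac23(2-b_t)$. Each gives $|x_{t+1}|=(1-b_t)|x_t|$. The losses strictly decrease, but $|x_t|\ge1-\sum_sb_s=\frac12$. So no accumulation point is Pareto stationary.

For $k=1$, both schedules satisfy $0<\eta^t<2\bar\eta^t$. The first violates only the lower bound in (5), and the second only the upper bound. For $k=2$, the second schedule exceeds $2\bar\eta^t$ while $\bar F$ strictly decreases, which is the situation of Eq. (17) in [6].

**(Example 2) The rescaling is essential, and the lower bound cannot be made relative to $\bar\eta^t$.** Let

$$F_1=1+\tfrac12x^2+\tfrac12(y+1)^2,\quad F_2=1+\tfrac12(x+1)^2+y^2,\quad F_3=1+\tfrac12(x+1)^2+\tfrac12(y+1)^2 .$$

The gradients are $g_1=(x,1+y)$, $g_2=(1+x,2y)$ and $g_3=(1+x,1+y)$, and $(L_1,L_2,L_3)=(1,2,1)$.

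At the origin, (10) shows that $\nabla P$ is a positive multiple of $-g_1-g_2+\frac32g_3=(\frac12,\frac12)$. All four gradients there have positive inner product with $(1,1)$. Hence the origin is Pareto stationary for neither problem.

Choose $\delta\in(0,\frac14]$ so that both partial derivatives of $P$ exceed $\delta$ on $[0,\delta]^2$. Let

$$R=\{(x,y):0<x\le\delta,\ 0<2y\le x^2\}.$$

On $R$ no layers are merged, and $v=(x,2y)$, so $x^2\le\|v\|^2\le2x^2$. Put $r_i=g_i\cdot v/(L_i\|v\|^2)$. Then $r_1,r_3\ge1$ by (4), and $r_2\ge x/(4x^2)\ge1$. Also $g_1\cdot v=x^2+2y(1+y)\le3x^2$, so $r_1\le3$. Thus $r=\min_ir_i$ lies in $[1,3]$.

For $\tau\in[\frac18,\frac38]$, the update $\omega\mapsto\omega-\tau v$ multiplies $x$ by $1-\tau$ and $y$ by $1-2\tau$. Since $0<1-2\tau\le(1-\tau)^2$, it preserves $R$. Any sequence of such updates starting in $R$ converges to the origin. This covers two cases:

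- The unscaled direction $d^t=-v^t$ with $\eta^t=\frac14$. Here (5) holds and $g_i^t\cdot d^t\to0$, yet the limit is not Pareto stationary.
- The direction (3) with $\eta^t=\bar\eta^t/8$. Here $\eta^td^t=-(r/8)v^t$, so the limit is again the origin.

## C Limitation Analysis and Future Work

(1) Condition (5), inherited from [6], is a real restriction. It holds in Example 1 with $k=1$ and $\eta^t=\frac13$, for instance. On the other hand, suppose $\bar F$ is strongly convex and its minimizer is worse than $\omega^0$ for some client. Then (6) and (9) show that no infinite run satisfies (5). By Example 2, taking a fixed fraction of $\bar\eta^t$ is not a general remedy. Merging layers when their fragments are small, rather than exactly zero, is a natural modification to study.

(2) When the method stops, stationarity for (2) cannot be strengthened to stationarity for (1). If all clients have the same positive loss, then $P$ is constant and FedLF stops at any initial point.

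(3) Without strong convexity, convergence refers to accumulation points, as in [6]. With strong convexity, linear convergence means (9). The step-by-step contraction in Eq. (34) of [6] is not claimed, because its derivation treats $-d^t$ as a single convex combination of the full client gradients.
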